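# Computing Error Bounds from Polynomial Majorants

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $T$ be a polynomial map of $\mathbb R^m$ into itself, and suppose that the system $u=Tu$ is treated by the iteration

$$u_{n+1}=Tu_n\qquad(n=0,1,2,\dots).\tag{1.1}$$

Inequalities and absolute values of vectors and matrices are understood componentwise. A polynomial map $f$ is a *majorant* at $u_p$ if each of its coefficients is at least the modulus of the corresponding coefficient of $h\mapsto T(u_p+h)-u_p$. Suppose that a vector $v$ satisfies

$$v\ge0,\qquad f(v)\le v.\tag{1.2}$$

Then the iterates $f^n(0)$ increase to the least nonnegative solution $q$ of

$$x=f(x),\tag{1.3}$$

and induction gives $|u_{p+n+1}-u_{p+n}|\le f^{n+1}(0)-f^n(0)$. Hence (1.1) converges to a solution $u^*$, and

$$|u^*-u_p|\le q\le v.\tag{1.4}$$

This is the classical majorant principle; see [8], [9].

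For a linear system one has $f(v)=|u_{p+1}-u_p|+Bv$ with $B\ge0$. Schröder [10] gave a procedure which searches for $v$ automatically. He proved that it succeeds when $B$ is irreducible and noncyclic and its spectral radius $\rho(B)$ is less than one. In the linear case Gaussian elimination also decides whether $v$ exists, and finds the best bound $q$, at a cost independent of the coefficients. Faster methods for sparse $B$ are given in [1].

This paper treats nonlinear majorants. The map $f$ may be any polynomial map with nonnegative coefficients, given by a program of additions and multiplications. No irreducibility is required. *Cost always means the number of exact operations $+,-,\times,/$ and comparisons.* We obtain three results.

For real coefficients, we give a method which either finds a vector satisfying (1.2) or shows that none exists for $(1+\varepsilon)f$. Its cost is polynomial in the size of the program and in $\log\log(1/\varepsilon)$, with a bound independent of the coefficients (Theorem 1 and its corollary).

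For rational coefficients the margin $\varepsilon$ can be removed. At a cost polynomial in the length of the input, one can decide whether (1.2) is solvable and, if it is, compare any component of $q$ exactly with a rational number. One can also obtain $2^k$ correct leading bits of every component at a cost polynomial in that length and in $k$ (Theorem 2). The matrix $I-f'(q)$ is allowed to be singular.

The termination probabilities of recursive Markov chains and probabilistic pushdown automata are least solutions of systems (1.3) [5], [7]. Comparing them with a rational number turns out to be equivalent, under polynomial-time Turing reductions, to the problem PosSLP (Theorem 3). This is the problem of deciding whether an integer, built from $1$ by a given program of additions, subtractions and multiplications, is positive [2].

Etessami and Yannakakis [7] proved that the comparison problem is at least as hard as PosSLP. Their upper bound was a reduction to the existential theory of the reals, and I know of no better one for general systems. They also proved that Newton's method, applied to the strongly connected components in turn, converges monotonically to $q$.

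Esparza, Kiefer and Luttenberger [4] showed that Newton's method can need exponentially many steps. A simple example of this kind is

$$f_1(x)=\tfrac12(1+x_1^2),\qquad f_i(x)=\tfrac12(x_{i-1}+x_i^2)\quad(2\le i\le m),\tag{1.5}$$

where $q=(1,\dots,1)$. The $n$th Newton iterate from $0$ has $1-x_1=2^{-n}$ and $(1-x_i)^2\ge1-x_{i-1}$. So at least $2^{m-1}$ steps are needed to reach $x_m\ge\frac12$. For the same reason, a doubly exponentially small change of the coefficients can change $q_m$ by $\frac12$. A cost polynomial in $\log(1/\varepsilon)$ would therefore not suffice for Theorem 2.

The general bounds of Stewart, Etessami and Yannakakis [11] are exponential in the nesting depth of the nonlinear components. They also depend on the logarithms of the extreme components of $q$, which can be exponentially large. For the probabilistic systems, defined by $f(1,\dots,1)\le(1,\dots,1)$, the same authors proved polynomial bounds and the equivalence with PosSLP [6]. Theorem 2 removes this restriction in the exact arithmetic model. Winkler and Katoen [13] compute vectors (1.2) by guessing and checking.

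The method below combines Newton steps, successive displacements and elimination. The main point is Lemma 5. After polynomially many sweeps one can identify an unknown whose pivot will stay within a factor two of its present value until some unknown doubles. That unknown can be eliminated safely.

**2. Construction of the Method.** Until the corollary in Section 3, $f$ has degree at most two and nonnegative real coefficients. Let $k\ge0$ be an integer and $\varepsilon=2^{-2^k}$. We derive the method under the hypothesis

$$(1+\varepsilon)f(z)\le z\quad\text{for some }z\ge0.\tag{2.1}$$

The support of $f^n(0)$ increases with $n$ and determines the support of $f^{n+1}(0)$. It is therefore constant for $n\ge m$. We set the unknowns outside this support equal to zero. Their equations then hold identically, and we drop them. Thus we may assume that all components of $f^m(0)$ are positive.

Write

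$$g(x)=(1+\varepsilon/2)f(x)=g(0)+Bx+Q(x,x),\qquad J(x)=g'(x)=B+2Q(x,\cdot),$$

where $Q$ is symmetric and bilinear with nonnegative coefficients. By (2.1), $g$ has a least nonnegative fixed point $x^*$, and $0<x^*\le z$. For $F=(1+\varepsilon)f$ we have

$$z-x^*\ge F(z)-F(x^*)+\bigl(F(x^*)-x^*\bigr)>F'(x^*)(z-x^*)\ge0,$$

with strict inequality in every component. Hence $\rho(F'(x^*))<1$, and so

$$\rho(J(x))\le1-\gamma\quad(0\le x\le x^*),\qquad\gamma=\varepsilon/3.\tag{2.2}$$

*Elimination formulas.* Let $E$ be a set of indices and $0\le x\le x^*$. Denote by $D_E(x)$ the principal minor of $I-J(x)$ on $E$, with $D_\emptyset=1$. Denote by $G_E(x)$ the inverse of that principal submatrix, extended by zeros to an $m\times m$ matrix. For $i,j\notin E$ put

$$w_i=e_i+G_EJe_i,\qquad \ell_i=e_i^{\mathsf T}+e_i^{\mathsf T}JG_E,\qquad a_{ij}=(J+JG_EJ)_{ij},\qquad p_i=1-a_{ii},$$

where $e_i$ is the $i$th unit vector.

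By the Neumann series, $G_E,w_i,\ell_i,a_{ij}$ are nonnegative and increase with $x$. The minors $D_E$ are positive and decrease with $x$, because $-\log\det(I-A)=\sum_{n\ge1}\operatorname{tr}(A^n)/n$ when $\rho(A)<1$. Since $(J^n)_{ii}\le\rho(J)^n$, the *pivots* $p_i$ satisfy

$$p_i=D_{E\cup\{i\}}/D_E=1/(G_{E\cup\{i\}})_{ii},\qquad\gamma\le p_i\le1.\tag{2.3}$$

The vector $(I-J)w_j$ vanishes on $E$, and its component $i\notin E$ equals $\delta_{ij}-a_{ij}$. Block multiplication gives, for every vector $h$,

$$h=\sum_{j\notin E}h_jw_j+G_E(I-J)h,\tag{2.4}$$

$$\ell_i(I-J)h=p_ih_i-\sum_{j\notin E,\ j\ne i}a_{ij}h_j.\tag{2.5}$$

Applying these two formulas at a point $y$ to $h=w_j(x)$, we obtain

$$w_j(y)-w_j(x)=2G_E(y)\,Q(y-x,w_j(x)),\tag{2.6}$$

$$a_{ij}(y)-a_{ij}(x)=2\ell_i(y)\,Q(y-x,w_j(x)).\tag{2.7}$$

*States.* A *state* is a pair $(x,r)$ with

$$0\le x\le x^*,\qquad0\le r\le g(x)-x.$$

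States will be changed in two ways. A *move* by a vector $h\ge0$ replaces $(x,r)$ by

$$\bigl(x+h,\ r-(I-J(x))h+Q(h,h)\bigr).$$

It leaves $g(x)-x-r$ unchanged. A *truncation* lowers some components of $r$, keeping them nonnegative. Thus, if we start from $(0,g(0))$, the vector $g(x)-x-r$ is the sum of the amounts truncated so far. We often refer to a state by its first vector.

If $(y,r')$ is a later state than $(x,r)$ and $d=y-x$, then

$$r'\le r-(I-J(x))d+Q(d,d)=r-\bigl(I-J(x+d/2)\bigr)d.\tag{2.8}$$

For $d^*=x^*-x$ we have the opposite kind of inequality,

$$(I-J(x))d^*\ge r+Q(d^*,d^*).\tag{2.9}$$

We use two kinds of move and the constants

$$\kappa=k+m+8,\qquad\theta=2^{-2^\kappa},\qquad N=24m+2\kappa+3,\qquad s=\kappa+16m^2.$$

*The Newton move on $E$* is the move by $h=G_E(x)r$. By (2.4) and (2.9), $h\le d^*$. The new residual equals $Q(h,h)$ on $E$ and is at least $r$ elsewhere. So the result is a state.

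*The parabolic move at $i\notin E$* is defined when $r$ vanishes on $E$. It is a version of the Euler–Cauchy step for a single equation. Put

$$w=w_i(x),\qquad\hat w=G_E(x)Q(w,w),\qquad b=\ell_i(x)Q(w,w),\qquad p=p_i(x).$$

From (2.4) and (2.9) we get first $d^*\ge d_i^*w$, and then

$$d^*\ge d_i^*w+(d_i^*)^2\hat w.\tag{2.10}$$

From (2.5) and (2.9) we get $pd_i^*\ge r_i+b(d_i^*)^2$. Therefore the equation $pt-bt^2=r_i$ has a least nonnegative root

$$t^*=\frac{2r_i}{p(1+\sqrt\xi)}\le d_i^*,\qquad\xi=1-\frac{4br_i}{p^2}\in[0,1].$$

Compute a number $t$ with $(1-\theta)t^*\le t\le t^*$. Truncate $r_i$ to $pt-bt^2$; by concavity this removes at most $\theta r_i$. Then move by

$$h=tw+t^2\hat w.$$

By (2.10), $h\le d^*$. On $E\cup\{i\}$ the new residual equals $Q(h,h)-t^2Q(w,w)\ge0$, and elsewhere it does not decrease. So the result is again a state.

The number $t$ costs $O(\kappa)$ operations. It suffices to approximate $\sqrt\xi$ from above within $\theta$. If $\xi\le\theta^2$, take $\theta$. Otherwise a binary search on the exponent, using the numbers $2^{-2^j}$ with $j<\kappa$, finds a power of two between $\sqrt\xi$ and $2\sqrt\xi$. Then $\kappa+1$ steps of Heron's iteration give the required accuracy.

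**A Method of Error Estimation for Quadratic Majorants.** In the following instructions $E\subseteq V$ are sets of indices. The unknowns in $V$ are allowed to move, and those in $E$ are regarded as eliminated.

1. *Correction.* Make $N$ Newton moves on $E$. Then truncate $r$ to zero on $E$.
2. *Relaxation of $i\in V\setminus E$.* Repeat $N$ times a parabolic move at $i$ followed by a correction. Then truncate $r_i$ to zero.
3. *Round.* Make a Newton move on $V$ and a correction. Then relax each $i\in V\setminus E$ once, in any order.
4. *Run on $V$.* Put $E=\emptyset$. As long as $E\ne V$, do the following. Perform $s+1$ rounds. At the beginning of the last of them, compute
$$\Delta=G_V(x)r,\qquad\sigma_i=2\ell_iQ(w_i,\Delta)/p_i\quad(i\in V\setminus E).\tag{2.11}$$
After that round, add to $E$ an index with least $\sigma_i$, and make a correction.
5. *Pass.* Record $\bar x=x$, put $V=\{1,\dots,m\}$, and start a run. If a move produces $x_j>2\bar x_j$ for some $j\in V$, break off the run at once. Remove all such $j$ from $V$, and start a new run from the state reached. When a run is completed, end the pass with one Newton move on $\{1,\dots,m\}$, to which this test is not applied.

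Starting from $(0,g(0))$, perform $m+1$ passes and put $v=x$. Return $v$ if it satisfies (1.2). Report failure if it does not, or if some instruction could not be carried out.

**Theorem 1.** *Let $f:\mathbb R^m\to\mathbb R^m$ have degree at most two and nonnegative real coefficients, and let $\varepsilon=2^{-2^k}$. The method stops after*

$$O\bigl(m^7(m^2+k)(m+k)^2\bigr)$$

*exact arithmetic operations and comparisons, where the implied constant is absolute. If (2.1) holds, it returns a vector $v\ge0$ such that $f(v)\le v$, and $v\le z$ for every $z$ satisfying (2.1).*

**3. Analysis of the Method.** In the lemmas we assume (2.1).

**Lemma 1.** *If $0\le x\le y\le x^*$ and $y\le cx$ with $c\ge1$, then*

$$G_E(y)\le c^m\,\frac{D_E(x)}{D_E(y)}\,G_E(x).$$

**Proof.** For $i,j\in E$, the expansion of a cofactor by paths reads

$$D_E\,(G_E)_{ij}=\sum_\pi J_\pi\,D_{E\setminus\pi}.$$

Here $\pi$ runs through the simple paths from $i$ to $j$ in $E$, and $J_\pi$ is the product of the entries of $J$ along $\pi$. For $i=j$ only the path of length zero occurs. When $x$ is replaced by $y$, each $J_\pi$ grows by a factor at most $c^m$, and no minor increases. ∎

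The next lemma compares the Newton step with all later progress. Halving estimates for Newton's method on such systems go back to [4].

**Lemma 2.** *Let $(x,r)$ be a state and $y$ a later state such that $d=y-x$ vanishes outside a set $V$. Put $\Delta=G_V(x)r$.*

(a) *If $r$ vanishes on $E\subseteq V$ and $\Delta\ne0$, then $d_j<2\Delta_j$ for some $j\in V\setminus E$.*

(b) *If $y\le2x$, then $d\le3^m\Delta$.*

**Proof.** Consider $H=G_V(x)(J(y)-J(x))\ge0$ as an operator on vectors supported in $V$. We have

$$HG_V(y)=G_V(y)-G_V(x).\tag{3.1}$$

Applying this to $(1,\dots,1)$ gives a vector $\omega$ with $0\le H\omega<\omega$ on $V$. Hence $\rho(H)<1$.

(a) Let $h=G_V(x)Q(d,d)=\frac12Hd$. By (2.8), $d\le\Delta+h$. By (2.4),

$$\Delta=\sum_{j\in V\setminus E}\Delta_jw_j,\qquad h\ge\sum_{j\in V\setminus E}h_jw_j.$$

Suppose that $\Delta_j\le h_j$ for all $j\in V\setminus E$. Then $\Delta\le h$, so $d\le2h$ and $h\le Hh$. This forces $h=0$ and $\Delta=0$, which was excluded. Thus $h_j<\Delta_j$ for some $j\in V\setminus E$, and then $d_j<2\Delta_j$.

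(b) Let $x'=x+d/2\le\frac32x$. By (2.8), $d\le G_V(x')r$. All eigenvalues of $H$ have modulus less than one, so

$$D_V(x')/D_V(x)=\det(I-H/2)\ge2^{-m}.$$

Lemma 1 now gives $G_V(x')\le3^mG_V(x)$. ∎

A state which causes a run to be broken off is counted as belonging to the next run only. With this convention, if $x$ precedes $y$ in one run, then $y\le2x$ and $y-x$ vanishes outside $V$.

Call a set $E$ formed in a run *stable* if

$$D_E(x)\le2^{|E|}D_E(y)$$

whenever $x$ precedes $y$ among the states of that run from the formation of $E$ onward. For such states Lemma 1 gives

$$G_E(y)\le\Lambda G_E(x),\qquad w_i(y)\le\Lambda w_i(x),\qquad\ell_i(y)\le\Lambda\ell_i(x),\qquad\Lambda=8^m.\tag{3.2}$$

We first show that stability makes the truncations small.

**Lemma 3.** *If $E$ is stable and a correction is completed at the point $y$, its truncation removes at most $\theta g(y)$.*

**Proof.** Let $x^0,\dots,x^N=y$ be the successive points and $r^0$ the initial residual. Put

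$$G_n=G_E(x^n),\qquad d^n=y-x^n,\qquad H_n=G_n\bigl(J(y)-J(x^n)\bigr),\qquad\omega=G_Nr^0.$$

By (2.8) and (3.2),

$$d^{n+1}\le G_nQ(d^n,d^n)=\tfrac12H_nd^n,\qquad d^0\le\omega\le\Lambda G_0r^0\le\Lambda d^0.$$

By (3.1), $H_n\omega\le\omega$. As in the cone vector argument of [4], it follows that

$$d^n\le2^{-n}\omega\le2^{-n}\Lambda d^0.$$

Moreover, $d^n\le\tau d^0$ implies

$$d^{n+1}\le\tau^2\Lambda G_0Q(d^0,d^0)\le\tau^2\Lambda\omega\le\tau^2\Lambda^2d^0.$$

So we may take $\Lambda^2\tau\le\frac12$ at $n=9m+1$, and each further step squares this number. In particular $d^{N-1}\le\theta d^0\le\theta y$. The final residual on $E$ equals $Q(d^{N-1},d^{N-1})\le\theta^2g(y)$. ∎

**Lemma 4.** *If $E$ is stable and a relaxation of $i$ is completed at the point $y$, its last truncation removes at most $\theta g_i(y)$.*

**Proof.** Number the parabolic moves $n=0,\dots,N-1$. Let $t_n,b_n$ be the values of $t,b$ in move $n$, and let $c_n$ be the value of $\ell_iQ(w,\hat w)$. Let $R_n=pt_n-b_nt_n^2$ be the value of $r_i$ after the truncation in that move, and let $R_N$ be its value just before the last truncation. Since $2b_nt_n\le p$, we have

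$$b_nt_n^2\le R_n\le pt_n\qquad(n<N).\tag{3.3}$$

If some $R_n$ is zero, all later moves of the relaxation are zero and there is nothing to prove. Assume that all $R_n$ are positive.

Let $d$ be the total displacement in move $n$ and the following correction. It vanishes outside $E\cup\{i\}$, and $d_i=t_n$. Use the rows in $E$ of the two forms of (2.8), together with (2.4) and (3.2). This gives

$$t_nw\le d\le\Lambda t_nw,\qquad d-t_nw\le G_EQ(d,d)\le\Lambda^2t_n^2\hat w.$$

Multiplying (2.8) by $\ell_i$, we obtain

$$R_{n+1}\le R_n-pt_n+\ell_iQ(d,d)=\ell_iQ(d+t_nw,\ d-t_nw)\le2\Lambda^3c_nt_n^3.$$

The expression $c_n=\ell_iQ(w,G_EQ(w,w))$ has five factors to which (3.2) applies. Hence

$$R_{n+1}\le2\Lambda^8c_0t_n^3,\tag{3.4}$$

and in particular $c_0>0$.

By (2.6), the first move increases $w_i$ by at least $2t_0\hat w$, where $\hat w$ has its initial value. Thus $b_n\ge4c_0t_0$ for $n\ge1$, and (3.3) yields

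$$R_n\ge4c_0t_0t_n^2\qquad(1\le n<N).\tag{3.5}$$

Put $\beta_n=\Lambda^8t_n/t_0$. From (3.4) and (3.5),

$$\beta_{n+1}\le\beta_n^{3/2}\quad(n<N-1),\qquad R_N\le\beta_{N-1}R_{N-1}.$$

It remains to see that $\beta_n$ falls below one. Apply Lemma 2(a) to the sets $E\subset E\cup\{i\}$. It gives

$$t_n+\dots+t_{N-1}<2R_n/p\le2t_n.$$

So these tail sums are at least halved at each step, and $t_n\le2^{1-n}t_0$. Therefore $\beta_{24m+2}\le\frac12$, and after $2\kappa$ further steps $\beta_{N-1}\le\theta$. Finally, $R_{N-1}\le g_i(y)$ by the definition of a state. ∎

**Lemma 5.** *Every set $E$ formed in a run is stable.*

**Proof.** The empty set is stable. Suppose that $E$ is stable and that the following $s+1$ rounds are completed. Put $S=V\setminus E$. Let $(x^n,r^n)$ be the state at the beginning of round $n$, for $0\le n\le s$. A superscript $n$ denotes evaluation at this state. In particular, $\Delta^n=G_V(x^n)r^n$.

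Since $r^n$ vanishes on $E$, formulas (2.4) and (2.5) give

$$\Delta^n=\sum_{j\in S}\Delta_j^nw_j^n,\qquad p_i^n\Delta_i^n=r_i^n+\sum_{j\in S,\ j\ne i}a_{ij}^n\Delta_j^n\quad(i\in S).\tag{3.6}$$

We shall prove that the numbers (2.11) satisfy

$$\min_{i\in S}\sigma_i\le\frac1{2\cdot3^m\Lambda}.\tag{3.7}$$

This is sufficient. For let $i$ be the chosen index and $y$ a state of the run later than $x^s$. By (2.7), (3.2) and Lemma 2(b),

$$p_i^s-p_i(y)=2\ell_i(y)Q(y-x^s,w_i^s)\le3^m\Lambda\sigma_ip_i^s\le\tfrac12p_i^s.$$

By (2.3), the set $E\cup\{i\}$ is then stable.

Suppose that (3.7) is false. Then $\Delta^s\ne0$. Put $K=2\cdot9^m\Lambda^3$.

*Step 1. A step can shrink greatly only if its pivot does.* Let $n<s$ and $i,j\in S$. We have $x^s-x^n\ge\Delta^n\ge\Delta_i^nw_i^n$. So (2.7) and (3.2) give

$$a_{ij}^s-a_{ij}^n\ge2\Lambda^{-2}\Delta_i^n\,\ell_i^sQ(w_i^s,w_j^s).$$

Multiply by $\Delta_j^s$ and sum over $j\in S$. By (3.6), the right side becomes $\Lambda^{-2}\Delta_i^n\sigma_ip_i^s$. The left side is at most

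$$(p_i^n-p_i^s)\Delta_i^s+\sum_{j\ne i}a_{ij}^s\Delta_j^s\le p_i^n\Delta_i^s.$$

Since (3.7) fails, we conclude that

$$p_i^s\Delta_i^n\le3^{-m}K\,p_i^n\Delta_i^s\qquad(n<s,\ i\in S).\tag{3.8}$$

Let $\mu_n$ be the least nonnegative number such that $\Delta_j^n\le\mu_n\Delta_j^s$ for all $j\in S$. By (3.8) and (2.3) it exists, and $\mu_n\le K/\gamma$.

*Step 2. After a relaxation, the residual comes from the other unknowns.* Let $1\le n<s$ and $i\in S$. Just after the relaxation of $i$ in round $n-1$, the residual vanishes on $E\cup\{i\}$, and $x_i$ does not change again in that round. Apply the second form of (2.8) between that state and $x^n$, and multiply by $\ell_i$ evaluated at the midpoint. By (2.5) and the monotonicity of $a_{ij}$,

$$r_i^n\le\sum_{j\in S,\ j\ne i}a_{ij}^n\,(x_j^n-x_j^{n-1}).$$

The point $x^n+\Delta^n$ is a state of the run, so Lemma 2(b) gives $x^n+\Delta^n-x^{n-1}\le3^m\Delta^{n-1}$. Using (3.6) at times $n$ and $s$, we obtain

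$$p_i^n\Delta_i^n\le3^m\sum_{j\ne i}a_{ij}^n\Delta_j^{n-1}\le3^m\mu_{n-1}\sum_{j\ne i}a_{ij}^s\Delta_j^s\le3^m\mu_{n-1}\,p_i^s\Delta_i^s.\tag{3.9}$$

Multiply (3.8) by (3.9). The pivots cancel, and there remains

$$\mu_n^2\le K\mu_{n-1}.$$

Since $\mu_0\le K/\gamma$ and $\gamma\ge\theta$, it follows that

$$\mu_\kappa\le K\gamma^{-2^{-\kappa}}\le2K.\tag{3.10}$$

*Step 3. The Newton moves contradict (3.10).* Consider the state $y=x^s+\Delta^s$. For $n<s$ we have $\Delta^s\le y-x^n\le3^m\Delta^n$, so $\Delta^n\ne0$. By Lemma 2(a), each of the $16m^2$ rounds $n=\kappa,\dots,s-1$ has an index $j\in S$ with

$$y_j-x_j^{n+1}\le y_j-x_j^n-\Delta_j^n<\tfrac12(y_j-x_j^n).$$

Some index $j$ occurs at least $16m$ times. For this index, Lemma 2(b) and (3.10) give

$$\Delta_j^s=y_j-x_j^s<2^{-16m}(y_j-x_j^\kappa)\le2^{-16m}\cdot3^m\cdot2K\,\Delta_j^s.$$

The factor on the right equals $4(27/128)^m<1$. This contradiction proves (3.7). ∎

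**Proof of Theorem 1.** There are $m+1$ passes. Each has at most $m$ runs with $V\ne\emptyset$, and each run has at most $m(s+1)$ rounds. A round contains $O(mN^2)$ moves. A move costs $O(m^3)$ operations, apart from the computation of $t$, whose cost $O(\kappa)$ is dominated by the allowance for the next correction. This proves the bound on the cost, whether or not (2.1) holds.

Now assume (2.1). By Section 2 all instructions can be carried out, and the final vector satisfies $0\le v\le x^*\le z$.

We claim that the final residual is zero. A zero residual stays zero, so otherwise $r\ne0$ at all times. Consider the state $(x,r)$ just before the last Newton move of a pass, and let $\Delta\ne0$ be that move. The completed run has made $r$ zero on $V$. Apply Lemma 2(a) to the sets $V\subseteq\{1,\dots,m\}$ and the later state $v$. It gives an index $j\notin V$ with

$$x_j+\Delta_j>\tfrac12(x_j+v_j)\ge\tfrac12v_j.$$

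Since $j$ was removed from $V$ in this pass, we also have $\bar x_j<\frac12v_j$. So in each pass some component rises from below half its final value to above half of it. This can happen only once for each component, but there are $m+1$ passes. The claim follows.

Thus $g(v)-v$ is the sum of all amounts truncated. By Lemmas 3–5 and the definition of the parabolic move, each of these is at most $\theta g(v)$. Their number is at most

$$(m+1)m^2\bigl[(s+1)\bigl(1+m(2N+1)\bigr)+1\bigr]\le1000\kappa^7.$$

The choice of $\kappa$ gives $1000\kappa^7\theta\le\varepsilon/4$. Therefore

$$v\ge(1-\varepsilon/4)g(v)=(1-\varepsilon/4)(1+\varepsilon/2)f(v)\ge f(v).\qquad∎$$

A *monotone program* of length $L$ is a sequence of $L$ additions and multiplications whose operands are unknowns, nonnegative constants or earlier results. A list of monomials with nonnegative coefficients and exponents written in binary gives such a program by repeated squaring.

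**Corollary.** *Let the components of $f$ be results of a monotone program of length $L$ with real constants, and let $\varepsilon=2^{-2^k}$. At a cost polynomial in $m+L+k$, one can either establish that (2.1) is false or compute a vector $v$ which satisfies (1.2) and lies below every $z$ satisfying (2.1).*

**Proof.** Introduce an unknown for each result of the program, with its defining operation as equation. Equate each original unknown to the corresponding output. This gives a map $\tilde f$ of degree at most two in $m+L$ unknowns. Solutions of (1.2) for $\tilde f$ project to solutions for $f$, and every solution for $f$ arises in this way.

Apply Theorem 1 to $\tilde f$ with $\varepsilon'=2^{-2^{k+L+1}}$, for which $(1+\varepsilon')^{2^L}\le1+\varepsilon$. If $z$ satisfies (2.1), run the program at $z$ and multiply each result by $1+\varepsilon'$ as it is formed. By induction, result number $n$ is at most $(1+\varepsilon')^{2^n-1}$ times its true value. This extends $z$ to a vector $\tilde z$ with $(1+\varepsilon')\tilde f(\tilde z)\le\tilde z$, and the assertion follows. ∎

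**4. Applications to Systems with Rational Coefficients.** Since the cost depends only on $\log\log(1/\varepsilon)$, the margin can be taken smaller than any gap which rational data can produce. This way of combining very rapid convergence with separation bounds was used by Tiwari [12] and in [6].

We need the following consequence of quantifier elimination [3, Theorem 14.16]. Let a subset of $\mathbb R$ be defined by a formula with at most two blocks of quantifiers, each of at most $m$ real variables. Suppose that its polynomials have degree at most two and integer coefficients of at most $\tau$ bits. Then the set is also defined by sign conditions on univariate integer polynomials with coefficients of $\tau2^{O(m^2)}$ bits. By Cauchy's bound for roots, each nonzero boundary point $\xi$ satisfies

$$\bigl|\log_2|\xi|\bigr|\le\tau\,2^{Cm^2},\tag{4.1}$$

where $C$ is an absolute constant.

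**Theorem 2.** *Let $f$ be given by a monotone program with rational constants. Each of the following tasks can be done with a number of exact rational operations and comparisons which is polynomial in the binary length of the input and, in* (b), *in $k$.*

(a) *Decide whether (1.2) has a solution, or equivalently whether (1.3) has a nonnegative solution.*

(b) *If so, compute a rational vector $v$ with $v\le q\le(1+2^{-2^k})v$.*

(c) *In the same case, given $i$ and a rational number $c$, decide whether $q_i<c$, $q_i=c$ or $q_i>c$.*

**Proof.** As in the corollary, we may assume that $f$ has degree at most two. Below, $k_0,k_1,k_2,k_3$ are sufficiently large fixed polynomials in the length of the input. The numbers $2^{\pm2^n}$ are obtained by $n$ squarings.

If $q$ exists, then $q_i$ is the boundary point of the set

$$\{\xi:\ \exists z\ge0,\ f(z)\le z,\ z_i\le\xi\}.\tag{4.2}$$

By (4.1), $q$ then lies in the cube $Z=[0,2^{2^{k_0}}]^m$.

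We apply Theorem 1 to the map $f/(1+\varepsilon)$. Any vector returned satisfies $f(v)\le(1+\varepsilon)v$. If $q$ exists, a vector is returned, and $v\le q$.

(a) The set

$$X=\{\xi\ge0:\ \exists z\in Z,\ f(z)\le(1+\xi)z\}$$

is closed, because $Z$ is compact. It contains $0$ exactly when $q$ exists. If it does not contain $0$, then by (4.1) it does not contain $\varepsilon=2^{-2^{k_1}}$ either. With this $\varepsilon$, therefore, $q$ exists if and only if the method returns a vector in $Z$.

(b) Put $\delta=2^{-2^k}$. If $q_i=0$, then $v_i=0$. If $q_i>0$, consider

$$X_i=\{\xi\ge0:\ \exists z\in Z,\ f(z)\le(1+\xi)z,\ (1+\delta)z_i\le q_i\}.$$

This set is closed and does not contain $0$. Its last condition says that $(1+\delta)z_i\le z_i'$ for all $z'\ge0$ with $f(z')\le z'$. So (4.1) applies, and $X_i$ does not contain $\varepsilon=2^{-2^{k+k_2}}$. The vector returned for this $\varepsilon$ lies in $Z$. Hence $(1+\delta)v_i>q_i$.

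(c) Apply (4.1) to the set (4.2) translated by $-c$. It shows that either $q_i=c$ or $|q_i-c|\ge\eta$, where $\eta=2^{-2^{k_3}}$. Since $q\in Z$, part (b) determines $q_i$ with absolute error less than $\eta/3$ at polynomial cost. This distinguishes the three cases. ∎

By (1.4), the vector $(1+2^{-2^k})v$ in (b) is a rigorous bound for $|u^*-u_p|$. It exceeds the best bound obtainable from (1.2) by a factor at most $1+2^{-2^k}$ in every component. For rational data, then, the estimation succeeds whenever (1.2) has any solution.

**Theorem 3.** *The decision problems* (a) *and* (c) *of Theorem 2 can be solved in polynomial time by a Turing machine with an oracle for* PosSLP. *In particular they lie in the counting hierarchy.*

*For recursive Markov chains and probabilistic pushdown automata with rational transition probabilities, comparing a termination probability with a given rational number is equivalent to* PosSLP *under polynomial-time Turing reductions.*

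**Proof.** Represent each rational number in the computation by two integer programs, one for its numerator and one for its denominator. An arithmetic operation adds a bounded number of instructions, and a comparison needs a bounded number of oracle calls. This is the simulation of [2], where it is also proved that polynomial time with this oracle is contained in the counting hierarchy.

In both probabilistic models, the probabilities of terminating at the various exits or control states form the least nonnegative solution of a quadratic system with nonnegative rational coefficients. This system can be written down in polynomial time [5], [7]. A sum of such probabilities needs one more unknown. So the comparison problem is a case of (c).

Conversely, PosSLP reduces in polynomial time to this comparison problem, and the two models can be translated into each other in polynomial time [7]. ∎

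Taking $c=1$ shows that termination with probability one can also be decided in polynomial time with the same oracle.

*Remarks on the Scope of the Results.* The numbers in the method may have exponentially many digits, so Theorems 1 and 2 do not give polynomial bit complexity. By Theorem 3, problem (c) has polynomial bit complexity if and only if PosSLP does.

The constants $N$ and $s$ were chosen to keep the proofs short, and the exponent in Theorem 1 has not been optimized. The method has not been tested numerically, and round-off errors have not been analysed. However a vector $v$ is obtained, the validity of (1.4) depends only on the inequalities (1.2). A single evaluation of $f$ with upward rounding gives a rigorous sufficient test for them.
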